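# Learning truncated mixtures of many Gaussians with known covariance: Quasi-polynomial time for convex or non-negligible truncation sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ Gaussians in $\mathbb R^d$ with a known common covariance, normalized to the identity, and means of norm at most $B$. A sample is seen only if it falls in a set $S$ given by a membership oracle. Gradient EM for this problem has been analyzed for two symmetric components on the line [19]. We give an algorithm for all $k$ and $d$ that needs no separation and no lower bound on the weights.

If $S$ is convex and contains a given ball of radius $1/B$ whose center has norm at most $B$, the algorithm learns the observed distribution to total variation error $\epsilon$ in time $(dkB/\epsilon)^{O(\log k)}$, however small the probability of $S$ is. For an arbitrary set of probability at least $\alpha$, the time is $(dkB/(\alpha\epsilon))^{O(\log k)}$. If every component gives $S$ probability at least $\alpha$, we also learn the untruncated mixture in quasi-polynomial time. The output is a mixture with quasi-polynomially many components. Finally, we show that for unrestricted $S$ the means of two symmetric Gaussians cannot be found in polynomial time unless NP = RP.

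## 1 Introduction

Many data sets record only the observations that pass a filter, such as the range of an instrument or an eligibility rule. When the population consists of several groups, the filter distorts both the shape and the apparent size of each group. The usual remedy is to fit a truncated Gaussian mixture by a variant of Expectation-Maximization (EM), often with a box as the truncation set [13].

For a single Gaussian there is now an algorithmic theory. Daskalakis, Gouleakis, Tzamos and Zampetakis [6] estimate its parameters in polynomial time, given a membership oracle for a set of constant probability. Later work removes the oracle for structured sets [12, 23].

For mixtures, Nagarajan and Panageas [18] proved that population EM for two symmetric components converges globally on the line, and they found a rectangle in the plane that creates a spurious fixed point. Our starting point is the gradient version of this algorithm, due to Nagarajan, Panageas, Vaidya and Yu [19]. Their iteration bound concerns the population likelihood in one dimension. It is polynomial in $\alpha^{-(B+1)}$, where $\alpha$ is the survival probability, and their experiments ask how the cost depends on $\alpha$ for boxes. Tai and Aragam [21] learn mixtures with more components from censored data on the line.

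Without truncation much more is known. Estimating $k$ unseparated means takes exponentially many samples in $k$ [17, 24], so for large $k$ the natural goal is the distribution itself. Diakonikolas and Kane [8] learn it in time $\mathrm{poly}(dk/\epsilon)+(k/\epsilon)^{O(\log^2k)}$. Chen and Kalavasis [5] obtain quasi-polynomial time for unknown well-conditioned covariances. Do and Dao [9] report polynomial-time density estimation for location mixtures. They split each observation into independent Gaussian copies, an operation that truncation destroys. We claim no improvement for untruncated data.

**Technical challenges for many truncated components.** The first challenge is that natural truncation sets are rare. The cube $[-1,1]^d$ has probability below $0.69^d$ under every identity-covariance Gaussian, so even a polynomial dependence on $1/\alpha$ means exponential time.

The second is that moment methods need the moments of the means. Without truncation these are linear combinations of the moments of the data. After truncation, the data moments are complicated functions of the means and of $S$.

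The third is that the likelihood is not concave in the means, and a search over $k$-tuples of means is exponential in $k$.

**Our results and techniques.** Our main result is the following.

**Theorem 1.1 (Informal Statement).** *Suppose we have a membership oracle for $S$ and samples from a mixture of $k\ge2$ identity-covariance Gaussians, with means of norm at most $B$, truncated to $S$. The following can be learned to total variation error $\epsilon$, using a mixture with quasi-polynomially many components.*

1. *The observed distribution, in time $(dkB/\epsilon)^{O(\log k)}$, if $S$ is convex and contains a given ball of radius $1/B$ whose center has norm at most $B$.*
2. *The observed distribution, in time $(dkB/(\alpha\epsilon))^{O(\log k)}$, if $S$ has probability at least $\alpha$.*
3. *The untruncated mixture, in time $(dkB/(\alpha\epsilon))^{O(\log^2k\cdot\log(2/(\alpha\epsilon)))}$, if $S$ has probability at least $\alpha$ under every component.*

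We know of no earlier bound that is subexponential in $k$ in this generality. The formal statements are Theorems 5.2 and 5.4.

We follow the plan of [8]: estimate moments of order $O(\log k)$, turn them into a list of candidate means, and fit weights on the list. The first two steps need new arguments.

To get the moments, we condition on a slightly noisy copy of the sample, as in stochastic localization [10]. Locally, the means become tiny and a rare truncation set becomes a mild one. Polynomial regression then gives the moments of the means, with changed but nonnegative weights. Polynomial extrapolation of truncated densities appears earlier in [7]. All we need from $S$ is that a slightly perturbed sample has a fair chance of staying in it. This is a continuous relative of the fatness condition of [11].

To get the list, we prove a covering theorem with exponent $O(\log k)$. The corresponding exponent in [8] is $O(\log^2k)$, and ours is optimal for the covering problem. The proof adapts the halving argument of online learning [15]. The quantity that halves is the number of positive eigenvalues of a quadratic form.

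The weights are then found by gradient ascent on the likelihood, which is concave in them. Section 6 shows that finding the means becomes intractable when nothing is assumed about $S$.

## 2 Background

### 2.1 Truncated Mixture Model

A known common covariance $\Sigma$ is removed by applying $\Sigma^{-1/2}$, and all assumptions refer to the resulting coordinates. Write $\gamma_\lambda$ for the law and the density of $\mathcal N(\lambda,I)$, and $\gamma=\gamma_0$. The unknown mixture is $G=\sum_{i=1}^kw_i\gamma_{\mu_i}$.

**Assumption 2.1.** *We know $k\ge2$ and $B\ge1$ with $\|\mu_i\|\le B$ for all $i$. The set $S\subseteq\mathbb R^d$ is Borel, has positive measure, and is given by a membership oracle.*

Put $Z(\lambda)=\gamma_\lambda(S)$ and $P_\lambda=\mathbf 1_S\gamma_\lambda/Z(\lambda)$. We observe independent samples from
$$P=\frac{\mathbf 1_SG}{G(S)}=\sum_{i=1}^k\pi_iP_{\mu_i},\qquad \pi_i=\frac{w_iZ(\mu_i)}{G(S)}.$$
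Assumption 2.1 holds throughout. The next assumption is used only where stated.

**Assumption 2.2.** *$S$ is convex and contains the ball of radius $1/B$ about a given point $z$ with $\|z\|\le B$.*

**Definition 2.3 (Thickness).** For $X\sim P_\lambda$ and an independent $g\sim\gamma$, let
$$X^{(s)}=(1-s^2)X+s\sqrt{2-s^2}\,g.$$
For $\tau\in(0,1)$, the set $S$ is *$\tau$-thick at $\lambda$* if $\Pr[X^{(s)}\in S]\ge\tau$ for every $s\in(0,\tau]$.

Running times count samples, oracle calls, Gaussian draws and real operations, including square roots and exponentials. Symmetric eigendecomposition counts as polynomial time. The letter $C$ and the constants in $O(\cdot)$ are absolute.

We use two elementary bounds. The first is $\|\gamma_\mu-\gamma_\lambda\|_1\le\|\mu-\lambda\|$. The second, for nonnegative functions $f,f'$ with positive integrals, is
$$\mathrm{TV}\Big(\frac f{\int f},\frac{f'}{\int f'}\Big)\le\frac{\|f-f'\|_1}{\int f}.\tag{2.1}$$

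### 2.2 Theorems used in the analysis

**Theorem 2.4 (Carbery–Wright [4]).** *If $q$ is a polynomial of degree at most $D$ with $\int q^2d\gamma=1$, then $\gamma(|q|\le t)\le C_0Dt^{1/D}$ for all $t>0$, where $C_0\ge1$ is absolute.*

**Theorem 2.5 ([20]; [2, Chapter 13]).** *Given $N\ge2$ real polynomials in $t\ge1$ variables, of degree at most $D\ge2$, all sign vectors that they take on $\mathbb R^t$ can be listed with $(ND)^{O(t)}$ arithmetic operations.*

**Theorem 2.6 (Log-concave integration [1, 16]).** *Suppose $S$ satisfies Assumption 2.2 and lies within distance $R$ of $z$. For $\|\lambda\|\le B$, one can estimate $Z(\lambda)$ within a factor $1\pm\epsilon$, with probability $1-p$, in time $\mathrm{poly}(d,B,R,1/\epsilon,\log(1/p))$.*

**Theorem 2.7 (Online gradient ascent [25]).** *Let $\mathcal Q$ be a compact convex set of diameter at most $\Delta$, and let $g_1,\dots,g_T$ be any vectors of norm at most $H$. Starting from $q_1\in\mathcal Q$, set $q_{t+1}=\Pi_{\mathcal Q}(q_t+\nu g_t)$ with $\nu=\Delta/(H\sqrt T)$. Then $\sum_t\langle q-q_t,g_t\rangle\le\Delta H\sqrt T$ for every $q\in\mathcal Q$.*

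## 3 Moments of the Means from Truncated Samples

We first check that both kinds of sets in Theorem 1.1 are thick.

**Lemma 3.1.** *Let $\|\lambda\|\le B$.*

*(a) Every $S$ is $Z(\lambda)/(2B)$-thick at $\lambda$.*

*(b) Under Assumption 2.2, $S$ is $1/(300d^2B^4)$-thick at $\lambda$, and $\mathbb E_{P_\lambda}\|X-z\|^2\le(\sqrt d+2B)^2$.*

*Proof.* (a) Let $X'=X^{(s)}+s^2\lambda$. If $X$ were drawn from $\gamma_\lambda$, then $X$ and $X'$ would be copies of $\gamma_\lambda$ with correlation $1-s^2\ge0$. Such copies are conditionally i.i.d. given a third Gaussian, so both would lie in $S$ with probability at least $Z(\lambda)^2$. Hence $\Pr[X'\in S]\ge Z(\lambda)$ for $X\sim P_\lambda$.

Given $X$, the laws of $X'$ and $X^{(s)}$ are within $sB/2$ in total variation. For $s\le Z(\lambda)/(2B)$ this gives $\Pr[X^{(s)}\in S]\ge3Z(\lambda)/4$.

(b) For $t\in[0,1)$ let $S_t=(1-t)S+tz\subseteq S$. Then
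$$\gamma_\lambda(S_t)=(1-t)^d\int_S\gamma_\lambda((1-t)x+tz)\,dx.\tag{3.1}$$
The derivative at $t=0$ is nonpositive, which says that $\mathbb E\langle X-\lambda,X-z\rangle\le d$. Thus $\mathbb E\|X-z\|^2\le d+2B\,\mathbb E\|X-z\|$, and the moment bound follows.

By log-concavity,
$$\gamma_\lambda((1-t)x+tz)\ge\gamma_\lambda(x)\big(\gamma_\lambda(z)/\gamma_\lambda(x)\big)^t\ge e^{-2tB^2}\gamma_\lambda(x).$$
So (3.1) gives $P_\lambda(S_t)\ge1-t(d+2B^2)$. Choose $t$ to make this bound $3/4$.

Every point within $t/B$ of $S_t$ lies in $S$. Also
$$\mathbb E\|X^{(s)}-X\|\le s^2(\sqrt d+3B)+s\sqrt{2d}\le3s(\sqrt d+B).$$
For $s\le1/(300d^2B^4)$ this is at most $t/(4B)$. Markov's inequality now gives $\Pr[X^{(s)}\in S]\ge1/2$. □

The next lemma recovers moments of the means. The weights in these moments differ from $\pi_i$, but the same weights appear in every moment.

**Lemma 3.2.** *Let $m\ge1$ be an integer, $\tau,\eta\in(0,1)$, and $K=\max(2,m,d,B,1/\tau)$. There are numbers $\tilde\pi_i\ge0$, with $\tilde\pi_i\ge\pi_i\tau/4$ whenever $S$ is $\tau$-thick at $\mu_i$, for which the following holds. In time $(K^m/\eta)^{O(1)}$ one can compute numbers $\hat M_\beta$ that satisfy, with probability $0.99$,*
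$$\Big|\hat M_\beta-\sum_i\tilde\pi_i\mu_i^\beta\Big|\le\eta\qquad\text{for all multi-indices }|\beta|\le2m.$$

*Proof.* Set
$$D=4m,\qquad R=2\sqrt{d/\tau},\qquad\kappa=\frac\tau{16}\Big(\frac{\tau}{8C_0D}\Big)^{2D},\qquad s=K^{-C}\eta^{1/(2m)},\qquad\zeta=(sB)^{D+1}.$$
For large $C$ we have $s\le\tau$, $sBR\le1/4$ and $\zeta\le\kappa/2$. The factors $K^{O(m)}$ in the error bounds below do not depend on $C$.

*Localization.* For a sample $X$ and an independent $g\sim\gamma$, put
$$c=(1-s^2)X+s\sqrt{1-s^2}\,g,\qquad\xi=(X-c)/s,\qquad S_c=(S-c)/s.$$
Let $i$ be the component that produced $X$. Completing the square shows that, given $(i,c)$, the density of $X$ is proportional to $\mathbf 1_S(x)e^{\langle\mu_i,x\rangle-\|x-c\|^2/(2s^2)}$. So $\xi$ has density $\omega\mathbf 1_{S_c}f_i$ with respect to $\gamma$, where
$$f_i(\xi)=e^{s\langle\mu_i,\xi\rangle-s^2\|\mu_i\|^2/2},\qquad\omega=1/\gamma_{s\mu_i}(S_c)\ge1.$$
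For a fresh $g'\sim\gamma$, the point $c+sg'$ has the law of $X^{(s)}$. Hence thickness at $\mu_i$ implies
$$\mathbb E[\gamma(S_c)\mid i]\ge\tau.\tag{3.2}$$

*The estimator.* Let $u(\xi)$ be the vector of orthonormal Hermite polynomials of degree at most $D$. Define
$$A_c=S_c\cap\{\|\xi\|\le R\},\qquad H=\int_{A_c}uu^\top d\gamma.$$
On $A_c$ we have $\|u\|\le K^{O(m)}$. Using $K^{O(m)}\zeta^{-3}$ fresh Gaussian points and the oracle, form the empirical average $\hat H$. By Chebyshev's inequality, $\|\hat H-H\|\le\zeta$ with probability at least $1-\zeta$, for each $c$.

Set $Y=\hat H^{-1}u(\xi)$ if $\hat H\succeq\kappa I$ and $\|\xi\|\le R$. Otherwise set $Y=0$. In all cases $\|Y\|\le K^{O(m)}$.

*Its expectation.* The Hermite generating function gives $f_i=\langle\phi_i,u\rangle+r_i$, where
$$(\phi_i)_\beta=(s\mu_i)^\beta/\sqrt{\beta!},\qquad\|\phi_i\|\le2,\qquad\|r_i\|_{L^2(\gamma)}^2\le\sum_{n>D}\frac{(sB)^{2n}}{n!}\le\zeta^2.$$
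Let $\mathcal E$ be the event that $\hat H\succeq\kappa I$ and $\|\hat H-H\|\le\zeta$. On $\mathcal E$ we have $\gamma(A_c)=H_{00}\ge\kappa/2$. Since $f_i\ge1/2$ on $A_c$, it follows that $\omega\le4/\kappa$.

Given $(i,c)$, the variables $\xi$ and $\hat H$ are independent. Therefore, on $\mathcal E$,
$$\mathbb E[Y\mid i,c,\hat H]=\omega\hat H^{-1}\Big(H\phi_i+\int_{A_c}r_iu\,d\gamma\Big).$$
The integral has norm at most $\zeta$ by Bessel's inequality. So the right side is within $12\zeta/\kappa^2$ of $\omega\phi_i$. Outside $\mathcal E$, the vector $Y$ vanishes except on an event of probability at most $\zeta$. With $\tilde\pi_i=\pi_i\mathbb E[\omega\mathbf 1_{\mathcal E}\mid i]$, we obtain
$$\Big\|\mathbb EY-\sum_i\tilde\pi_i\phi_i\Big\|\le K^{O(m)}\zeta.$$

The average $\bar Y$ of $K^{O(m)}\zeta^{-2}$ independent copies is within $\zeta$ of $\mathbb EY$ with probability $0.99$. Output $\hat M_\beta=\sqrt{\beta!}\,s^{-|\beta|}\bar Y_\beta$. For $|\beta|\le2m$ its error is at most $K^{O(m)}s^{-2m}\zeta\le K^{O(m)}s^{2m}$, which is at most $\eta$ for large $C$. The time bound holds because $1/\zeta\le(K^m/\eta)^{O(1)}$.

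*The weights.* Suppose $S$ is $\tau$-thick at $\mu_i$. By (3.2), $\gamma(S_c)\ge\tau/2$ with conditional probability at least $\tau/2$. For such $c$, Markov's inequality gives $\gamma(A_c)\ge\tau/4$.

By Theorem 2.4, a polynomial of degree at most $D$ and unit norm exceeds $(\tau/(8C_0D))^D$ in absolute value outside a set of measure $\tau/8$. Hence $H\succeq2\kappa I$ for such $c$, and $\mathcal E$ then has probability at least $1/2$. Since $\omega\ge1$, we get $\tilde\pi_i\ge\pi_i\tau/4$. □

## 4 From Moments to a List of Means

Fix $m=\lfloor\log_2k\rfloor+1$. We work with vectors $L=(L_\beta)_{|\beta|\le m}$, and write $v(\lambda)=(\lambda^\beta)_{|\beta|\le m}$. The moments will give a subspace $W$ of dimension at most $k$ that nearly contains $v(\mu_i)$ for the relevant components. We therefore want to cover the set
$$E=\{\lambda\in[-B,B]^d:\ \mathrm{dist}(v(\lambda),W)\le\eta\}.$$
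For an accuracy $\delta\in(0,1]$, take
$$\theta=\frac{\delta}{15B},\qquad\eta=\frac{\theta^m}{5Bm}.\tag{4.1}$$

Let $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ be the Euclidean inner product and norm of the coordinates with $|\beta|\le r$. Define
$$T_{j,a}L=(L_{\beta+e_j}-aL_\beta)_{|\beta|\le m-1}.$$
Then $T_{j,\lambda_j}v(\lambda)=0$, and $\|T_{j,a}L\|_{r-1}\le2B\|L\|_r$ when $|a|\le B$.

A *history* is a sequence $h=((j_1,a_1),\dots,(j_t,a_t))$ with $t\le m$. It records that coordinate $j_l$ has the value $a_l$. We write $h+(j,a)$ for the history with one more pair. Define quadratic forms on $W$ by
$$A_h(L)=\sum_{l\le t}\|T_{j_l,a_l}L\|_{m-1}^2,\qquad Q_h(L)=\theta^{2t}\|L\|_{m-t}^2-A_h(L),$$
and, for $t<m$,
$$R_{h,j,b}(L)=\frac{2\theta^{2t+2}}{\delta}\langle T_{j,b}L,L\rangle_{m-t-1}-A_h(L).$$

Let $n(h)$ and $p(h,j,b)$ be the numbers of positive eigenvalues of $Q_h$ and $R_{h,j,b}$. Each is the largest dimension of a subspace on which the form is positive definite. Informally, $n(h)$ counts the dimensions of $W$ compatible with $h$, and $p(h,j,b)$ counts those that place coordinate $j$ above $b$.

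**Lemma 4.1.** *Let $h$ have length $t<m$, let $|a|,|b|\le B$, and put $h'=h+(j,a)$.*

*(a) If $a\ge b+\delta$, then $p(h,j,b)\ge n(h')$.*

*(b) If $a\le b-\delta$, then $p(h,j,b)+n(h')\le n(h)$.*

*Proof.* Put $r=m-t$ and $F(L)=\langle T_{j,b}L,L\rangle_{r-1}$. Let $U$ be a subspace of dimension $n(h')$ on which $Q_{h'}$ is positive definite. For $L\in U$ and $\ell=\|L\|_{r-1}$,
$$A_h(L)+\|T_{j,a}L\|_{m-1}^2\le\theta^{2t+2}\ell^2,\tag{4.2}$$
with strict inequality if $L\ne0$. On the coordinates of degree below $r$ we have $T_{j,b}L=T_{j,a}L+(a-b)L$. Thus (4.2) gives
$$|F(L)-(a-b)\ell^2|\le\delta\ell^2/2,\qquad\|T_{j,b}L\|_{r-1}\le3B\ell.\tag{4.3}$$

(a) Here $F(L)\ge\delta\ell^2/2$. By (4.2), $R_{h,j,b}$ is positive definite on $U$.

(b) Let $U'$ be a subspace of dimension $p(h,j,b)$ on which $R_{h,j,b}$ is positive definite. Take $L\in U$ and $L'\in U'$, not both zero. Put $M=L+L'$ and $\sigma=\|M\|_r$. Expanding $F(M-L)$ and using (4.3),
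$$0\le F(L')\le2B\sigma^2+5B\sigma\ell-\delta\ell^2/2.$$
Since $5B\sigma\ell\le\delta\ell^2/4+25B^2\sigma^2/\delta$, this yields
$$F(L')+\delta\ell^2/4\le27B^2\sigma^2/\delta.$$
The form $A_h$ is positive semidefinite, so
$$
\begin{aligned}
A_h(M)&\le2A_h(L)+2A_h(L')\\
&<2\theta^{2t+2}\ell^2+\frac{4\theta^{2t+2}}\delta F(L')\\
&\le\frac{8\theta^{2t+2}}{\delta}\cdot\frac{27B^2\sigma^2}\delta\ \le\ \theta^{2t}\sigma^2.
\end{aligned}
$$
Hence $Q_h(M)>0$, and in particular $M\ne0$. So the sum $U+U'$ is direct and $Q_h$ is positive definite on it. □

Let $\Gamma=\{-B,-B+\delta,\dots\}\cap[-B,B]$. For a history $h$ of length less than $m$, define its *guess* $\hat\lambda(h)\in\Gamma^d$ as follows. Coordinate $j$ is the largest $b\in\Gamma$ with $p(h,j,b)>n(h)/2$, or $-B$ if there is none.

**Lemma 4.2.** *For every $\lambda\in E$ there is a history $h$ of length at most $\log_2k$ with $\|\hat\lambda(h)-\lambda\|_\infty\le2\delta$.*

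*Proof.* Call a history *true* if $a_l=\lambda_{j_l}$ for all $l$. Let $L$ be the projection of $v(\lambda)$ onto $W$. Its constant coordinate is at least $1-\eta\ge1/2$. For a true history of length $t\le m$,
$$A_h(L)\le m(2B\eta)^2<\theta^{2m}/4\le\theta^{2t}\|L\|_{m-t}^2.$$
So $n(h)\ge1$ for every true history.

Start from the empty history, for which $n\le k$. While some $j$ satisfies $n(h+(j,\lambda_j))\le n(h)/2$, append $(j,\lambda_j)$. This happens at most $\lfloor\log_2k\rfloor=m-1$ times. At the end, $n(h+(j,\lambda_j))>n(h)/2$ for every $j$.

Lemma 4.1 now gives $p(h,j,b)>n(h)/2$ for $b\le\lambda_j-\delta$, and $p(h,j,b)<n(h)/2$ for $b\ge\lambda_j+\delta$. Thus each coordinate of the guess is within $2\delta$ of $\lambda_j$. □

The values in a history must be accurate to about $\theta^m$, so a grid search over them would cost $\theta^{-\Theta(m^2)}$. We avoid this by listing the possible guesses directly.

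**Theorem 4.3 (Covering theorem).** *Given a subspace $W$ of dimension at most $k$, and with $\eta$ as in (4.1), one can compute in time $(dkB/\delta)^{O(\log k)}$ a set that contains a point within $\ell_\infty$-distance $2\delta$ of every point of $E$.*

*Proof.* Fix $t<m$ and the indices $j_1,\dots,j_t$. There are at most $md^m$ choices, and $t=0$ gives a single guess. In an orthonormal basis of $W$, the forms $Q_h$ and $R_{h,j,b}$, for $j\le d$ and $b\in\Gamma$, are symmetric matrices of size at most $k$. Their entries are polynomials of degree at most two in $(a_1,\dots,a_t)$.

The coefficients of their characteristic polynomials form a family of $O(dkB/\delta)$ polynomials of degree at most $2k$. They can be computed by interpolation within the stated time.

For a polynomial with only real roots, Descartes' rule counts the positive roots exactly. So the sign vector of this family determines $n(h)$ and all $p(h,j,b)$, and hence the guess. List the sign vectors by Theorem 2.5 and output their guesses. Lemma 4.2 shows that these form a cover. □

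The exponent is optimal up to a constant. If $k$ is large and $d=\lfloor m/6\rfloor$, the whole space of vectors $L$ has dimension $\binom{d+m}d\le k$. Taking it as $W$ gives $E=[-B,B]^d$, which needs $(B/(2\delta))^{d}$ points.

**Theorem 4.4.** *Let $\tau,\pi_0\in(0,1)$ and $\delta\in(0,1]$. In time $(dkB/(\tau\delta))^{O(\log k)}\pi_0^{-O(1)}$ one can compute a list of $(dkB/\delta)^{O(\log k)}$ points of norm at most $B$. With probability $0.99$, it contains a point within distance $\delta$ of every $\mu_i$ such that $\pi_i\ge\pi_0$ and $S$ is $\tau$-thick at $\mu_i$.*

*Proof.* Let $N=\binom{d+m}m$, and let $\eta$ be given by (4.1) for accuracy $\delta/(2\sqrt d)$. Apply Lemma 3.2 with error $\eta_1=\eta^2\pi_0\tau/(8N)$. The matrix $(\hat M_{\beta+\beta'})_{|\beta|,|\beta'|\le m}$ is then within $N\eta_1$ in operator norm of $\sum_i\tilde\pi_iv(\mu_i)v(\mu_i)^\top$. The latter is positive semidefinite of rank at most $k$.

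Let $W$ be spanned by the top $\min(k,N)$ eigenvectors of the estimated matrix. Its remaining eigenvalues are at most $N\eta_1$. So every unit vector $q\perp W$ satisfies $\tilde\pi_i\langle q,v(\mu_i)\rangle^2\le2N\eta_1$.

For the components in the statement, this gives $\mathrm{dist}(v(\mu_i),W)\le\eta$. Apply Theorem 4.3 and project its output onto the ball of radius $B$. □

## 5 Convergence of Gradient Ascent on the Weights

Let $\mathcal L$ be a list of $M$ points. For a probability vector $q$ on $\mathcal L$, write $P_q=\sum_\lambda q_\lambda P_\lambda$. This is a Gaussian mixture truncated to $S$.

Suppose we have estimates $\hat Z(\lambda)$ within a factor $1\pm\epsilon_1$ of $Z(\lambda)$. Let $\mathcal Q$ be the set of probability vectors with all entries at least $\epsilon_1/M$. With a fresh sample $X_t$ at each step, we run
$$q_{t+1}=\Pi_{\mathcal Q}(q_t+\nu g_t),\qquad g_t(\lambda)=\frac{\gamma_\lambda(X_t)/\hat Z(\lambda)}{\sum_{\lambda'}q_{t,\lambda'}\gamma_{\lambda'}(X_t)/\hat Z(\lambda')}.\tag{5.1}$$
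This is stochastic gradient ascent on the log-likelihood. Its analysis uses an approximate form of the classical optimality condition for mixing weights [14].

**Lemma 5.1.** *Let $\epsilon_1\le1/10$, and suppose $\mathrm{TV}(P,P_{q^*})\le\epsilon_1$ for some $q^*$. After $T=\lceil2M^3/\epsilon_1^4\rceil$ steps of (5.1), with the step size of Theorem 2.7, the average iterate $\bar q$ satisfies $\mathbb E\,\mathrm{TV}(P,P_{\bar q})\le2\sqrt{\epsilon_1}$.*

*Proof.* We have $\langle q_t,g_t\rangle=1$ and $\|g_t\|\le M^{3/2}/\epsilon_1$, and $\mathcal Q$ has diameter at most $\sqrt2$. Apply Theorem 2.7 to the vector with entries $(1-\epsilon_1)q^*_\lambda+\epsilon_1/M$. It gives
$$\frac1T\sum_t\langle q^*,g_t\rangle\le\frac{1+\epsilon_1}{1-\epsilon_1}.$$
Replace $\hat Z$ by $Z$, take expectations, and use the convexity of $q\mapsto1/P_q(x)$. Then
$$\mathbb E\int_S\frac{PP_{q^*}}{P_{\bar q}}\le\Big(\frac{1+\epsilon_1}{1-\epsilon_1}\Big)^2\le1+5\epsilon_1.$$
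The function $f=\min(P,P_{q^*})$ satisfies $f^2\le PP_{q^*}$ and $\int f\ge1-\epsilon_1$. Hence
$$\mathbb E\int_S\frac{(f-P_{\bar q})^2}{P_{\bar q}}\le(1+5\epsilon_1)-2(1-\epsilon_1)+1=7\epsilon_1.$$
By Cauchy–Schwarz, $\mathbb E\|P-P_{\bar q}\|_1\le\epsilon_1+\sqrt{7\epsilon_1}$, which implies the claim. □

**Theorem 5.2.** *Let $\epsilon\in(0,1)$. Under Assumption 2.1, one can compute a list and weights $q$ with $\mathrm{TV}(P,P_q)\le\epsilon$, with probability at least $0.97$, in time*

*(a) $(dkB/\epsilon)^{O(\log k)}$, if Assumption 2.2 holds;*

*(b) $(dkB/(\alpha\epsilon))^{O(\log k)}$, if $G(S)\ge\alpha$ for a given $\alpha>0$.*

*Proof.* Put $\epsilon_1=(\epsilon/200)^2$ and $\pi_0=\epsilon_1/(2k)$. Call a component *heavy* if $\pi_i\ge\pi_0$. The other components have total weight at most $\epsilon_1/2$.

It suffices to find a list with two properties. Each heavy $P_{\mu_i}$ should be within total variation $\epsilon_1/2$ of some $P_\lambda$ on the list, and each $Z(\lambda)$ should be known within a factor $1\pm\epsilon_1$. Lemma 5.1 and Markov's inequality then finish the proof. The list, the estimates of $Z$ and the gradient ascent will each fail with probability at most $0.01$.

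(a) Apply Theorem 4.4 with $\tau=1/(300d^2B^4)$ and $\delta=\epsilon_1$, using Lemma 3.1(b). Since $S$ is convex, the Brascamp–Lieb inequality [3] gives $\mathrm{Cov}(P_\lambda)\preceq I$ for every $\lambda$. This covariance is the Hessian of the log-partition function, so $\mathrm{KL}(P_\mu\|P_\lambda)\le\|\mu-\lambda\|^2/2$. By Pinsker's inequality, $\mathrm{TV}(P_\mu,P_\lambda)\le\|\mu-\lambda\|/2$.

By the moment bound in Lemma 3.1(b), intersecting $S$ with a ball of radius $\mathrm{poly}(d,B,1/\epsilon)$ about $z$ removes at most an $\epsilon_1/2$ fraction of $Z(\lambda)$. Theorem 2.6 then provides the estimates.

(b) Put $a=\alpha\pi_0$. Every heavy component has $Z(\mu_i)\ge\pi_iG(S)\ge a$. Apply Theorem 4.4 with $\tau=a/(2B)$ and $\delta=a\epsilon_1/2$, using Lemma 3.1(a). If $\lambda$ is within $\delta$ of a heavy mean $\mu_i$, then $Z(\lambda)\ge a-\delta$, and $\mathrm{TV}(P_{\mu_i},P_\lambda)\le\epsilon_1/2$ by (2.1).

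Estimate each $Z(\lambda)$ to additive error $a\epsilon_1/4$ by querying the oracle at draws from $\gamma_\lambda$. Discard the points whose estimate is below $a/2$. The points near heavy means remain. Every remaining point has $Z(\lambda)\ge a/4$, so its relative error is at most $\epsilon_1$. □

To recover the mixture outside $S$ we need a stability estimate. We prove it by restricting to random Gaussian ellipses and applying a classical interpolation argument for analytic functions.

**Lemma 5.3.** *Let $a,\epsilon\in(0,1)$, and let $f=\sum_\lambda\sigma_\lambda\gamma_\lambda$ be a finite sum with $\sum|\sigma_\lambda|\le1$. Suppose every $\lambda$ is within distance $4$ of one of $N$ centers $c_1,\dots,c_N$, each with $Z(c_l)\ge a$. Put $\rho=a\epsilon^2e^{-16}/4$ and $\Lambda=\log(N/\rho)$. For a sufficiently large absolute constant $C$,*
$$\int_S|f|\le\rho^{C\Lambda}\quad\Longrightarrow\quad\int_{\mathbb R^d}|f|\le\epsilon.$$

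*Proof.* Write $\eta=\rho^{C\Lambda}$, and assign each $\lambda$ to a center within distance $4$. Fix a center $c$, and let
$$F(x)=\frac{f(c+x)}{\gamma(x)}=\sum_\lambda\sigma_\lambda e^{\langle\lambda-c,x\rangle-\|\lambda-c\|^2/2},\qquad V=\Big\{x:|F(x)|>\frac\epsilon{2N}\Big\}.$$
We claim that $\gamma(V)<\rho$. Suppose otherwise.

*A good ellipse.* By Markov's inequality, the set $A=\{x\in S-c:|F(x)|\le2\eta/a\}$ has $\gamma(A)\ge a/2\ge\rho$. Take independent $x,y\sim\gamma$ and put $z(t)=x\sin t+y\cos t$.

The Gaussians $x$ and $z(t)$ have correlation $\sin t$. The Hermite expansion therefore gives $|\mathrm{Cov}(\mathbf 1_V(x),\mathbf 1_A(z(t)))|\le|\sin t|$. So for $t\in I=[0,\rho^2/2]$,
$$\Pr[x\in V,\ z(t)\in A]\ge\rho^2/2.$$
Let $J=\{t\in I:z(t)\in A\}$ and $b=\rho^4/8$. Averaging over $t$ shows that, with probability at least $\rho^2/4$, both $x\in V$ and $J$ has length at least $b$.

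For $\lambda$ assigned to $c_l$, write $\xi_\lambda=\lambda-c_l$. Each of the following two events has probability at least $1-\rho^2/16$:
$$|\langle c_l-c,x\rangle|+|\langle c_l-c,y\rangle|\le O(\sqrt\Lambda)\|c_l-c\|\quad\text{for all }l,$$
$$\sum_\lambda|\sigma_\lambda|\exp\big(e^{10}(|\langle\xi_\lambda,x\rangle|+|\langle\xi_\lambda,y\rangle|)\big)\le O(\rho^{-2}).$$
The first bound follows from a union bound, and the second from Markov's inequality. Fix $x,y$ for which all these events hold.

The function $\varphi(t)=F(z(t))$ is entire. For complex $|t|\le10$ we have $|\sin t|,|\cos t|\le e^{10}$, and so
$$|\varphi(t)|\le O(\rho^{-2})\sup_{r\ge0}e^{O(\sqrt\Lambda)(r+4)-r^2/2}\le e^{O(\Lambda)}.$$

*Interpolation.* For any $n$, a maximal $b/(2n)$-separated subset of $J$ has at least $n$ points. Interpolate $\varphi$ at $n$ of them, where $|\varphi|\le2\eta/a$. At $t=\pi/2$, the absolute values of the Lagrange basis polynomials sum to at most
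$$\sum_{i=1}^n\frac{(4n/b)^{n-1}}{(i-1)!\,(n-i)!}\le(8e/b)^n.$$
Hermite's contour formula on $|t|=10$ bounds the interpolation error at $\pi/2$ by $2(2/9)^ne^{O(\Lambda)}$. Since $z(\pi/2)=x$,
$$|F(x)|\le(8e/b)^n\frac{2\eta}a+2(2/9)^ne^{O(\Lambda)}.$$
A suitable $n=O(\Lambda)$ makes the second term at most $\epsilon/(4N)$. A large $C$ then does the same for the first. This contradicts $x\in V$ and proves the claim.

*Summing over centers.* Let $f_l$ be the sum of $|\sigma_\lambda|\gamma_\lambda$ over the points assigned to $c_l$. Let $V_l$ be the set $V$ for that center. For these points, Cauchy–Schwarz gives $\gamma_\lambda(c_l+V_l)\le e^8\sqrt\rho\le\epsilon/2$. Outside $c_l+V_l$ we have $|f|\le\epsilon\gamma_{c_l}/(2N)$. Since $|f|\le\sum_lf_l$,
$$\int|f|\le\sum_l\int\min(|f|,f_l)\le\sum_l\Big(\frac\epsilon{2N}+\frac\epsilon2\int f_l\Big)\le\epsilon.\qquad\square$$

**Theorem 5.4.** *Let $\alpha,\epsilon\in(0,1)$ be given. Suppose Assumption 2.1 holds and $Z(\mu_i)\ge\alpha$ for every $i$. Then, with probability at least $0.9$, one can compute a finite mixture $\hat G$ of identity-covariance Gaussians with $\mathrm{TV}(G,\hat G)\le\epsilon$ in time*
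$$\big(dkB/(\alpha\epsilon)\big)^{O(\log^2k\cdot\log(2/(\alpha\epsilon)))}.$$

*Proof.* Let $M_0=(dkB)^{O(\log k)}$ bound the size of the list in Theorem 4.4 for $\delta=1$. This bound does not depend on $\pi_0$ or $\tau$. Let $\eta$ be the threshold of Lemma 5.3 for $N=M_0+k$, mass $\alpha/4$ and accuracy $\alpha\epsilon/10$. Then
$$\log(1/\eta)=O\Big(\log k\cdot\log\frac{dkB}{\alpha\epsilon}\cdot\log\frac2{\alpha\epsilon}\Big).$$

Run the algorithm of Theorem 5.2(b) with accuracy $\eta$, making two changes. First, use $a=\alpha$, which the hypothesis permits. Second, compute a coarse list by Theorem 4.4 with $\delta=1$ and the same $\pi_0,\tau$, and discard every candidate at distance more than $2$ from it. The candidates near heavy means remain. Within the stated time we obtain $q$ with $\mathrm{TV}(P,P_q)\le\eta$, supported on points with $Z(\lambda)\ge\alpha/4$.

Put
$$G'=G(S)\sum_\lambda\frac{q_\lambda}{Z(\lambda)}\gamma_\lambda,\qquad f=\frac\alpha5(G-G').$$
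The coefficients of $f$ have total absolute value at most $1$, and $\int_S|f|\le\eta$. As centers, take the $k$ true means and one remaining candidate from each nonempty ball of radius $2$ about the coarse list. Lemma 5.3 gives $\|G-G'\|_1\le\epsilon/2$.

Output the mixture $\hat G$ with weights proportional to $q_\lambda/\hat Z(\lambda)$. By (2.1), the normalization of $G'$ is within $\epsilon/2$ of $G$. It is also within $\epsilon/2$ of $\hat G$, because the estimates $\hat Z$ have relative error $(\eta/200)^2$. □

## 6 A Hard Union of Boxes

For $k=2$, Theorem 4.4 runs in polynomial time on every set of inverse-polynomial thickness. We now show that the task is hard on thin sets. This holds in the model $\frac12\gamma_\mu+\frac12\gamma_{-\mu}$ of [19], with $S$ given explicitly. Write $P^{\pm\lambda}$ for the truncated symmetric mixture with means $\pm\lambda$. In this section algorithms work in the usual bit model.

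**Theorem 6.1.** *Unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability $2/3$. Given a union $S$ of $O(d)$ axis-parallel cubes and samples from $P^{\pm\mu}$ with $\|\mu\|=\sqrt d$, output a list containing a point within $\ell_\infty$-distance $1/2$ of $\mu$.*

*This remains true under the following promise of identifiability, for an absolute $c>0$: every $\lambda$ with $\|\lambda\|\le d$ and $\mathrm{TV}(P^{\pm\lambda},P^{\pm\mu})\le c/d$ is within $\ell_\infty$-distance $0.1$ of $\mu$ or $-\mu$.*

*Proof.* By Valiant and Vazirani [22], NP = RP if one can find, in randomized polynomial time, the satisfying assignment of a circuit that has exactly one. Take such a circuit with AND and NOT gates, where the two inputs of each AND gate are distinct.

Introduce a bit for each input and gate. Encode $z=x\wedge y$ by $x+y=2z+w$ with a fresh bit $w$, encode $z=\neg x$ by $x+z=1$, and require the output to be $1$. Substitute $(1+\mu_0\mu_x)/2$ for each bit $x$, with $\mu_0,\mu_x\in\{\pm1\}$. The equations become
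$$\mu_x+\mu_y-2\mu_z-\mu_w-\mu_0=0,\qquad\mu_x+\mu_z=0,\qquad\mu_{\rm out}-\mu_0=0.$$
These are at most $d$ equations $\langle a,\mu\rangle=0$, with integer vectors $a$ satisfying $\|a\|_1\le6$. They have exactly one solution $\mu\in\{\pm1\}^d$ up to sign. We may assume that $d$ is large.

Let $S$ be the union of the cubes of side $2^{-d}$ centered at $0$, at the basis vectors $e_j$, and at the vectors $a$. On $S$ the density of $P^{\pm\mu}$ is proportional to $\gamma(x)\cosh\langle\mu,x\rangle$. Within each cube it is constant up to a factor $1+O(d2^{-d})$.

The hyperbolic cosine equals $\cosh1$ at each $e_j$, and equals $1$ at every other center. So we can simulate $P^{\pm\mu}$ to exponentially small error without knowing $\mu$. Run the supposed algorithm on simulated samples, round each output to a sign vector, and test the equations. This finds the assignment.

It remains to check the promise. Each cube has probability $\Theta(1/d)$ under $P^{\pm\mu}$. If $\lambda$ is as in the statement, comparing each cube with the cube at $0$ gives
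$$\cosh\langle\lambda,p\rangle=(1\pm O(c))\cosh\langle\mu,p\rangle\qquad\text{for every center }p.$$
For small $c$, we get $\big||\lambda_j|-1\big|\le0.1$ for all $j$ and $|\langle a,\lambda\rangle|\le0.1$ for all $a$. Then the integer $\langle a,\mathrm{sign}\,\lambda\rangle$ has absolute value at most $0.7$, so it is zero. Hence $\mathrm{sign}\,\lambda=\pm\mu$. □

## 7 Conclusion

For bounded means and a known common covariance, a membership oracle is enough to learn a truncated mixture of $k$ unseparated Gaussians in quasi-polynomial time. This holds for every set of non-negligible probability. It also holds for convex sets containing a suitable ball, with no dependence on their probability. Our method for locating the means pays only for the thickness of the set, and on very thin sets two components are already hard.

Three questions remain open. The exponent in our covering theorem is optimal, but we have no matching lower bound for learning, and polynomial time for all convex sets may be possible by other means. We also do not know how to output only $k$ components within the same time. Finally, we do not know whether quasi-polynomial time can be combined with polynomially many samples.

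## References

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[2] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[5] S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

[6] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

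[7] C. Daskalakis, V. Kontonis, C. Tzamos and M. Zampetakis. A statistical Taylor theorem and extrapolation of truncated densities. *COLT*, 2021.

[8] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[9] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[11] D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. *COLT*, 2020.

[12] J. H. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.

[13] G. Lee and C. Scott. EM algorithms for multivariate Gaussian mixture models with truncated and censored data. *Computational Statistics & Data Analysis*, 56, 2012.

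[14] B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 1983.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[16] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

[17] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[18] S. G. Nagarajan and I. Panageas. On the analysis of EM for truncated mixtures of two Gaussians. *ALT*, 2020.

[19] S. G. Nagarajan, I. Panageas, T. Vaidya and S. Yu Bai Jian. Mean estimation of truncated mixtures of two Gaussians: A gradient based approach. Manuscript.

[20] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13, 1992.

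[21] W. M. Tai and B. Aragam. Learning mixtures of Gaussians with censored data. *ICML*, 2023.

[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[23] A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

[24] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
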